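# The Minimax Cost of Covariance Matrix Estimator Selection under Bounded Fourth Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional covariance matrices are often estimated by cross-validating over a library of candidates. We determine how much risk this choice must add to that of the cross-validated oracle. We consider $K$ candidates, $n$ i.i.d. mean-zero observations in dimension $J$, squared Frobenius loss, a fixed validation proportion, and any fixed leading constant above one. If only the coordinates are bounded, the minimax remainder has order $J^2/n$, and cross-validation attains it. If all one-dimensional projections have bounded fourth moments, the minimax remainder has order
$$\frac Jn\min\{\sqrt{\log K},\,J,\,n\}.$$
The lower bound holds even for sub-exponential vectors with bounded coordinates. The upper bound comes from an information-theoretic construction for which we have no efficient algorithm. In the same model, the worst-case remainder of $V$-fold cross-validation has order $J\min\{\sqrt K,J\}/n$. If the coordinates are also bounded and $\log K$ is at most the square root of the validation size, an explicit clipped selector attains the minimax order.

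*Keywords:* aggregation; covariance matrix estimation; cross-validation; minimax lower bounds; oracle inequalities

## 1. Introduction

Many multivariate procedures begin with an estimate of the covariance matrix. When features are about as numerous as observations, the analyst must choose among thresholding, banding, shrinkage and factor-based estimators. The best choice depends on unknown structure, so it is usually made from the data.

Building on Dudoit and van der Laan (2005), Boileau et al. (2021) study cross-validated selection from an arbitrary library. For bounded coordinates and bounded candidates, they prove an oracle inequality with remainder of order $J^2(1+\log K)/N$, where $N$ is the validation size. For fixed $K$ and $J\asymp n\asymp N$, this gives asymptotic optimality when the oracle's risk difference grows faster than $J$. They show that sparse covariance matrices can violate this condition. It is therefore natural to ask how far the remainder can be reduced, by any selector.

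Earlier work gives partial answers. Bickel and Levina (2008, Theorem 3) bound the remainder by a multiple of $\rho(K)\log K/N$. Here $\rho(K)$ bounds the expected maximum of $K$ squared projections of the centered matrix $XX^\top$. It is polylogarithmic for Gaussian data with bounded spectrum. Under a fourth moment bound, however, a single projection can have variance of order $J$. Comparing candidates by medians of means (see Lugosi and Mendelson, 2019) then leads to $J\log K/N$. These bounds are all at least linear in $\log K$, as is the classical minimax rate for model selection aggregation (Tsybakov, 2003).

Other selection results concern particular families of estimators (Li and Zou, 2014; He and Yan, 2026). For unstructured estimation in the spectral norm, bounded kurtosis suffices to recover Gaussian rates (Mendelson and Zhivotovskiy, 2020; Oliveira and Rico, 2024). We know of no matching bounds for selection from an arbitrary library.

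We obtain such bounds in two models. The table gives worst-case remainders for i.i.d. mean-zero data, a fixed number of folds, and a fixed leading constant above one. Each entry is both an upper and a lower bound, up to constants.

| Model | Best selector | $V$-fold cross-validation |
|---|---|---|
| Bounded coordinates | $J^2/n$ | $J^2/n$ |
| Bounded fourth moments of projections | $J\min\{\sqrt{\log K},J,n\}/n$ | $J\min\{\sqrt K,J\}/n$ |

In the second model, choosing between two candidates already costs $J/n$. Yet choosing among $K$ multiplies this *squared* error by at most $\sqrt{\log K}$. A union bound does not give this rate. We prove it by replacing the oracle's knowledge, in stages, with shorter and shorter synthetic samples.

## 2. Problem Formulation and Background

Let $X_1,\dots,X_n\in\mathbb R^J$ be i.i.d. with law $P_0$, mean zero and covariance matrix $\psi_0$. Throughout, $n,J,K\ge2$ and $\delta\in(0,1]$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The letters $c$ and $C$ denote positive universal constants.

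A cross-validation scheme is a random split $B$, independent of the data, with $N=np_n\ge1$ validation observations. In $V$-fold cross-validation, $B$ is uniform over $V$ folds of equal size. Candidate $k$, applied to the training set, returns a symmetric matrix $\hat\psi_{k,B}$. Define
$$D(k)=\mathbb E_B\|\hat\psi_{k,B}-\psi_0\|^2,\qquad D^*=\min_{k\le K}D(k).$$
In the notation of Boileau et al. (2021), $D(k)$ is the risk difference $\tilde\theta_{p_n,n}(k)-\theta_0$. A *selector* is any rule, possibly randomized, that chooses an index $\hat k$ from the library and all $n$ observations. It has *remainder* $r$ if
$$\mathbb E D(\hat k)\le(1+\delta)\,\mathbb E D^*+r.$$

We consider two conditions on $X\sim P_0$.

**Assumption 1.** $\max_j|X^{(j)}|\le1$ almost surely.

**Assumption 2.** $\mathbb E\langle X,u\rangle^4\le1$ for every unit vector $u$.

Let $\mathcal M_1$ and $\mathcal M_2$ be the corresponding models. The first is that of Boileau et al. Up to scale, the second contains every law with bounded spectrum and bounded kurtosis in all directions. The scale is taken as known, and multiplying $X$ by $\sigma$ multiplies all remainders by $\sigma^4$. Put
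$$r_1(n)=\frac{J^2}{n},\qquad r_2(n)=\frac Jn\min\{\sqrt{\log K},J,n\}.$$

All the selectors we construct have the form
$$\hat k\in\arg\min_k\ \mathbb E_B\|\hat\psi_{k,B}-T_B\|^2,\tag{1}$$
where $T_B$ is a data-dependent symmetric matrix that we call a *pilot*. The usual cross-validated selector takes $T_B=S_B$, the average of $X_iX_i^\top$ over the validation set (Boileau et al., 2021, Proposition 1).

## 3. Minimax Remainders and Estimator Selection

### 3.1 Optimal Remainders

We begin with the lower bound, which holds at any prescribed level of oracle risk.

**Theorem 1.** *Let $i\in\{1,2\}$ and $\ell\ge0$. There are a finite family $\mathcal F_i\subset\mathcal M_i$ and a library of $K$ constant estimators such that $D^*=\ell$ for every $P_0\in\mathcal F_i$, while every selector satisfies*
$$\max_{P_0\in\mathcal F_i}\mathbb E D(\hat k)\ge\ell+c\,r_i(n).$$
*Every estimator $\hat\psi$, in the library or not, satisfies $\max_{P_0\in\mathcal F_i}\mathbb E\|\hat\psi-\psi_0\|^2\ge c\,r_i(n)$.*

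*The laws in $\mathcal F_2$ also satisfy Assumption 1, and $(\mathbb E|\langle X,u\rangle|^q)^{1/q}\le q/4$ for all $q\ge2$ and all unit vectors $u$.*

Taking $\ell=0$ shows that no increase in the leading constant can reduce the remainder. Our main result is that $r_2$ is attainable.

**Theorem 2.** *For every cross-validation scheme, library and $\delta$, there is a selector of the form (1) such that, for all $P_0\in\mathcal M_2$,*
$$\mathbb E D(\hat k)\le(1+\delta)\,\mathbb E D^*+C\delta^{-3}r_2(N).$$
*There is also an estimator $\hat\psi$, not restricted to the library, such that, for all $P_0\in\mathcal M_2$,*
$$\mathbb E\|\hat\psi-\psi_0\|^2\le\mathbb E D^*+C\,r_2(N).$$

The two theorems match whenever $p_n$ is bounded away from zero. Once fourth moments are bounded, neither bounded coordinates nor sub-exponential tails improve the rate. The theorems place no restriction on $K$. For example, when $J\asymp n\asymp N$, the optimal remainder is $o(J)$ exactly when $\log K=o(n^2)$.

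### 3.2 Performance of the Cross-validated Selector

**Proposition 1.** *For any scheme and library, the cross-validated selector has remainder $8J^2/(\delta N)$ on $\mathcal M_1$ and remainder $8J\min\{\sqrt K,J\}/(\delta N)$ on $\mathcal M_2$.*

*Conversely, for $V$-fold cross-validation and any $\ell\ge0$, there are $P_0\in\mathcal M_2$ and a library of size $K$ with $D^*=\ell$ and*
$$\mathbb E D(\hat k)\ge\ell+cJ\min\{\sqrt K,J\}/n.$$

Thus the bound of Boileau et al. needs neither the factor $1+\log K$ nor bounded candidates, but its factor $J^2$ is unavoidable in their model. In $\mathcal M_2$, and for $K\le\min\{J,n\}^2$, cross-validation pays as much for $K$ candidates as the best selector pays for $e^K$.

These results also give exact conditions for asymptotic optimality. Given $\ell_n>0$, call a sequence of selectors *optimal above $\ell_n$* in a model if $\mathbb E D(\hat k)/\mathbb E D^*\to1$ uniformly over laws in the model and libraries of size $K=K_n$ with $\ell_n\le\mathbb E D^*<\infty$.

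**Corollary 1.** *Use $V$-fold splits with $V$ fixed, and let $J/n\to\gamma\in(0,\infty)$.*

1. *In $\mathcal M_1$, some selector is optimal above $\ell_n$ if and only if $\ell_n/J\to\infty$.*
2. *In $\mathcal M_2$, and in $\mathcal M_1\cap\mathcal M_2$, some selector is optimal above $\ell_n$ if and only if $\ell_n/\min\{\sqrt{\log K},n\}\to\infty$.*
3. *In $\mathcal M_2$, the cross-validated selector is optimal above $\ell_n$ if and only if $\ell_n/\min\{\sqrt K,n\}\to\infty$.*

The first threshold is that of Boileau et al., so it is sharp. It cannot be met by a library containing the sample covariance matrix, since then $\mathbb E D^*\le J^2/(n-N)=O(J)$. Under Assumption 2 and with $K$ fixed, it is enough that $\mathbb E D^*\to\infty$.

### 3.3 An Explicit Selector for Bounded Data

The pilot in Theorem 2 solves a very large convex program. A simpler one is available when both assumptions hold. Define
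$$\mathcal U_B=\left\{\frac{\hat\psi_{k,B}-\hat\psi_{l,B}}{\|\hat\psi_{k,B}-\hat\psi_{l,B}\|}:k,l\le K\right\},\qquad 0/0=0.$$
Let $f_U(x)$ be $x^\top Ux$ clipped to $[-\tau,\tau]$, where $\tau^2=J\sqrt{N/\lceil\log K\rceil}$. Write $P_N$ for averaging over the validation set. The *clipped selector* is (1) with a pilot minimizing
$$\max_{U\in\mathcal U_B}|\langle T,U\rangle-P_Nf_U|$$
over the span of $\mathcal U_B$. This is a linear program in at most $K$ variables.

**Proposition 2.** *On $\mathcal M_1\cap\mathcal M_2$, for any scheme and library, the remainder $CJ\sqrt{\log K}/(\delta N)$ is attained by*

1. *the cross-validated selector, if $K\log K\le N$;*
2. *the clipped selector, if $\log K\le\sqrt N$.*

*In both cases, $\sqrt{\log K}$ may be replaced in the remainder by $\min\{\sqrt{\log K},J\}$.*

## 4. An Example with Banding Estimators

The obstruction is not confined to constant candidates. Let $J$ be even and let $\xi_1,\dots,\xi_{J/2}$ be independent uniform signs. Let $g$ be an independent sign with mean $a/\sqrt{n-N}$, and set
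$$X=\tfrac12(\xi_1,g\xi_1,\xi_2,g\xi_2,\dots,\xi_{J/2},g\xi_{J/2}).$$
Both assumptions hold, and $\psi_0$ is tridiagonal. The library consists of the diagonal part and the tridiagonal part of the sample covariance matrix.

**Proposition 3.** *Let $n,J\to\infty$ with $p_n\le1/2$. No sequence of selectors satisfies $D(\hat k)/D^*\to1$ in probability under both $a=1/2$ and $a=4$.*

All $J/2$ pairs share the same sign $g$, so additional features carry no additional information about their common correlation.

## 5. Discussion

With bounded coordinates alone, the remainder of Boileau et al. can be improved by exactly its logarithmic factor. Bounded fourth moments reduce the minimax remainder to $J\min\{\sqrt{\log K},J,n\}/n$. The proof of Theorem 2 rests on a Hilbert–Schmidt bound for the second-moment operator of $XX^\top$. Only a few orthogonal comparisons can have the worst possible variance, and the selector need not know which ones they are.

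We have treated a known mean and the cross-validated oracle. We have not determined the optimal dependence on $\delta$, or on $p_n$ when $p_n\to0$. It also remains open whether an efficient algorithm attains the rate of Theorem 2 for all $K$.

## Supplementary Material: Proofs

### S1. Preliminaries

Let $\mathcal Q$ be the set of laws, centered or not, that satisfy Assumption 2. It is closed under mixtures. For $Q\in\mathcal Q$, put $\Psi(Q)=\mathbb E_QXX^\top$, so that $0\preceq\Psi(Q)\preceq I$. If $X$ and $X'$ are independent with laws in $\mathcal Q$, then
$$\mathbb E\langle X,X'\rangle^4\le\mathbb E|X|^4\le J^2.\tag{2}$$

The following argument adapts the proof of Theorem 3 of Bickel and Levina (2008).

**Lemma 1.** *Let $\zeta_B=\max_{U\in\mathcal U_B}\langle T_B-\psi_0,U\rangle$. The selector (1) has remainder $8\delta^{-1}\mathbb E\zeta_B^2$. The same holds if $\mathcal U_B$ is replaced by the normalizations of the $2K$ matrices $\pm(\hat\psi_{k,B}-\psi_0)$.*

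*Proof.* Let $\tilde k$ attain $D^*$, and put $\zeta^2=\mathbb E_B\zeta_B^2$. For either set of directions, (1) and the Cauchy–Schwarz inequality give
$$D(\hat k)-D^*\le2\,\mathbb E_B\langle\hat\psi_{\hat k,B}-\hat\psi_{\tilde k,B},T_B-\psi_0\rangle\le2\zeta\Big(\sqrt{D(\hat k)}+\sqrt{D^*}\Big).$$
Hence $D(\hat k)\le(\sqrt{D^*}+2\zeta)^2\le(1+\delta)D^*+8\zeta^2/\delta$. ∎

### S2. Proof of Theorem 1

**Construction.** Let $b\ge1$ be an integer with $b\le n$, $2b\le J$ and $2^{b^2}\le K$. Put $m=\lfloor J/(2b)\rfloor$ and $\alpha=1/(2\sqrt n)$.

For $\omega\in\{\pm1\}^{b\times b}$, draw $y\sim N(0,I_b)$. Given $y$, draw independent signs $z_1,\dots,z_b$ with
$$\mathbb E[z_j\mid y]=\tfrac12\sin\big(\alpha(\omega y)_j\big).$$
Let $g=(\operatorname{sign}y,z)\in\{\pm1\}^{2b}$. Take an independent vector $\xi\in\{\pm1\}^m$ and a constant $\lambda\in(0,1]$, both specified below. Define $X=\lambda\,g\otimes\xi$, padded with zeros to length $J$.

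The law of $X$ is symmetric and satisfies Assumption 1. Apart from the padding, its covariance matrix is
$$\psi_\omega=\lambda^2\,\mathbb E[gg^\top]\otimes\Xi,\qquad\Xi=\mathbb E\xi\xi^\top.$$
The trace of $\psi_\omega$ does not depend on $\omega$. By the addition formula for the sine,
$$\mathbb E[z_j\operatorname{sign}y_l]=\kappa\,\omega_{jl},\qquad\kappa=\tfrac12e^{-(b-1)\alpha^2/2}\,\mathbb E\sin(\alpha|y_1|).$$
Since $b\le n$ and $\sin x\ge x-x^3/6$ for $x\ge0$, we have $\kappa\ge\alpha/4$. With $d_H$ the Hamming distance, it follows that
$$\|\psi_\omega-\psi_{\omega'}\|^2\ge\frac{\lambda^4\|\Xi\|^2}{8n}\,d_H(\omega,\omega').\tag{3}$$

**Testing.** Changing $\omega_{jl}$ changes only the conditional mean of $z_j$, and by at most $\alpha|y_l|$. Two signs with means $\mu,\mu'\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $\frac43(\mu-\mu')^2$. Neighboring $n$-sample laws therefore have divergence at most $1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

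Assouad's argument (Tsybakov, 2009, Section 2.7) now shows that any estimator $\hat\omega$ has $\mathbb E d_H(\hat\omega,\omega)\ge b^2/4$ when $\omega$ is uniform.

For a universal $C_0$, the set $\Omega=\{\omega:\|\omega\|_{\rm op}\le C_0\sqrt b\}$ contains at least $7/8$ of the sign matrices (Vershynin, 2018, Theorem 4.4.5). Since $d_H\le b^2$,
$$\max_{\omega\in\Omega}\mathbb E_\omega d_H(\hat\omega,\omega)\ge b^2/8.\tag{4}$$

Let the family consist of the laws with $\omega\in\Omega$. Let the library consist of the matrices $\psi_\omega+\sqrt{\ell/J}\,I$ for $\omega\in\Omega$, repeated as needed to reach size $K$. Under $\omega$, candidate $\omega'$ has risk difference $\ell+\|\psi_{\omega'}-\psi_\omega\|^2$, because the traces agree. By (3) and (4), every selector has worst-case excess at least
$$\frac{\lambda^4\|\Xi\|^2b^2}{64n}.\tag{5}$$
Replacing an arbitrary estimator by the nearest $\psi_\omega$ at most doubles its error. So one quarter of (5) is a lower bound for every estimator.

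**The family $\mathcal F_1$.** Take $b=1$, $\lambda=1$ and $\xi=(1,\dots,1)$. Then $\|\Xi\|^2=m^2\ge J^2/9$.

**The family $\mathcal F_2$.** Take $\xi$ uniform and
$$b=\min\{\lfloor\sqrt{\log_2K}\rfloor,\lfloor J/2\rfloor,n\}.$$
Then $\|\Xi\|^2=m\ge J/(4b)$, so (5) is at least $c\lambda^4r_2(n)$.

It remains to check the moments. For $v,w\in\mathbb R^b$,
$$\langle g,(v,w)\rangle=\langle\operatorname{sign}y,v\rangle+\langle z-\mathbb E[z\mid y],w\rangle+\langle\mathbb E[z\mid y],w\rangle.$$
Hoeffding's inequality applies to the first term, and conditionally on $y$ to the second. For $\omega\in\Omega$, the third is an odd function of $y$ with Lipschitz constant at most $C_0|w|/4$, so Gaussian concentration applies. Thus $\|\langle g,u\rangle\|_{L_q}\le C_1\sqrt q\,|u|$ for all $q\ge2$, with a universal $C_1\ge1$.

A unit projection of $g\otimes\xi$ has the form $\sum_l\xi_l\langle g,u_l\rangle$ with $\sum_l|u_l|^2\le1$. The Khintchine and Minkowski inequalities give
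$$\Big\|\sum_l\xi_l\langle g,u_l\rangle\Big\|_{L_q}\le\sqrt q\Big(\sum_l\|\langle g,u_l\rangle\|_{L_q}^2\Big)^{1/2}\le C_1q.$$
The choice $\lambda=1/(4C_1)$ gives the stated moment bounds. The case $q=4$ is Assumption 2. ∎

### S3. Two Information Inequalities

All random variables in this section take finitely many values. We write $I(\cdot\,;\cdot)$ for mutual information and $Y^s=(Y_1,\dots,Y_s)$.

The first step of the next proof is the correlation rounding argument of Montanari (2008) and Raghavendra and Tan (2012).

**Lemma 2.** *Given $W$, let $Y_0,Y_1,\dots$ be i.i.d. with law $Q_W\in\mathcal Q$. Put $\mu=\Psi(Q_W)$ and $h=I(W;Y_0)$. For every integer $s\ge0$,*
$$\mathbb E\|\mu-\mathbb E[\mu\mid Y^s]\|^2\le2J\sqrt{\frac h{s+1}}.$$

*Proof.* By the chain rule and data processing,
$$\sum_{i=0}^sI(Y_0;Y_{i+1}\mid Y^i)=I(Y_0;Y^{s+1})\le h.$$
Choose $i\le s$ whose summand is at most $h/(s+1)$. Let $\nu$ be the law of $(Y^i,Y_0,Y_{i+1})$. Let $\nu'$ keep the law of $Y^i$ and the two conditional marginals, but make $Y_0$ and $Y_{i+1}$ conditionally independent. Squared Hellinger distance is at most divergence, so
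$$\sum(\sqrt\nu-\sqrt{\nu'})^2\le h/(s+1).$$

Let $f=\langle Y_0,Y_{i+1}\rangle^2=\langle Y_0Y_0^\top,Y_{i+1}Y_{i+1}^\top\rangle$. Condition on $W$ for $\nu$, and on $Y^i$ for $\nu'$. In each case the two vectors are independent with laws in $\mathcal Q$. Therefore
$$\nu f=\mathbb E\|\mu\|^2,\qquad\nu'f=\mathbb E\|\mathbb E[\mu\mid Y^i]\|^2,$$
and both $\nu f^2$ and $\nu'f^2$ are at most $J^2$ by (2). The Cauchy–Schwarz inequality gives
$$\mathbb E\|\mu-\mathbb E[\mu\mid Y^i]\|^2=\sum f\,(\sqrt\nu+\sqrt{\nu'})(\sqrt\nu-\sqrt{\nu'})\le2J\sqrt{\frac h{s+1}}.$$
Conditioning on $Y^s$ can only reduce the left side. ∎

Now draw $P$ from a prior on finitely many finitely supported laws in $\mathcal Q$. Given $P$, let $X_1,X_2,\dots$ be i.i.d. with law $P$, and put $\psi=\Psi(P)$.

A *hint at time $t$* is a variable $W$ generated from $(P,X^t)$ and independent randomness. It is also a hint at every later time. Define the Bayes risks
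$$e_t(W)=\mathbb E\|\psi-\mathbb E[\psi\mid W,X^t]\|^2,\qquad e_t=\mathbb E\|\psi-\mathbb E[\psi\mid X^t]\|^2.$$
Both are nonincreasing in $t$.

The next lemma exchanges a hint for further observations. Spreading information over a sample by the chain rule is standard (Yang and Barron, 1999). The repeated compression of the hint is what produces the square root.

**Lemma 3.** *If $W$ is a hint at time $t$ with $I(W;P\mid X^t)\le R$, then, for every real $M>0$,*
$$e_{t+\lfloor M\rfloor}\le e_t(W)+140\,\frac{J\sqrt R}M.$$

*Proof.* We first describe one compression, using an integer $L\ge1$. Given $(P,X^t)$, later observations are independent of $W$. Hence
$$\sum_{i=t}^{t+L-1}I(W;X_{i+1}\mid X^i)\le I(W;P\mid X^t)\le R.$$
So there is a nonrandom $t'\in\{t,\dots,t+L-1\}$ with
$$h:=I(W;X_{t'+1}\mid X^{t'})\le R/L.$$

Let $Q$ be the conditional law of $X_{t'+1}$ given $(W,X^{t'})$. It is a mixture of laws in $\mathcal Q$, and $\mu:=\Psi(Q)=\mathbb E[\psi\mid W,X^{t'}]$. Using fresh randomness, draw $s=\lfloor L/2\rfloor$ independent observations from $Q$, and call this sample $W'$. It is a hint at time $t'$. By data processing and conditional independence,
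$$I(W';P\mid X^{t'})\le I(W';W\mid X^{t'})\le sh\le R/2.\tag{6}$$

We also have $\mu=\mathbb E[\psi\mid W,W',X^{t'}]$, so
$$e_{t'}(W')=e_{t'}(W)+\mathbb E\|\mu-\mathbb E[\mu\mid W',X^{t'}]\|^2.$$
Apply Lemma 2 conditionally on $X^{t'}$, and then Jensen's inequality. Since $s+1\ge L/2$,
$$e_{t'}(W')\le e_t(W)+2\sqrt2\,J\sqrt R/L.\tag{7}$$

Repeat the compression for $j=0,1,\dots$, with $L_j=\lceil2^{-j/4}M/7\rceil$. By (6), the information bound before step $j$ is $2^{-j}R$. Stop after the first step with $L_j=1$, which leaves an empty hint.

Since $\sum_j2^{-j/4}<7$, time advances in total by an integer at most $\sum_j(L_j-1)\le M$. By (7), the total increase in risk is at most
$$\sum_j2\sqrt2\,J\,\frac{2^{-j/2}\sqrt R}{2^{-j/4}M/7}\le140\,\frac{J\sqrt R}M.\qquad∎$$

### S4. Proof of Theorem 2

We have $\mathbb E\|S_B-\psi_0\|^2\le J^2/N$ and $\|\psi_0\|^2\le J$. If the minimum in $r_2(N)$ is $J$ or $N$, use $S_B$ or $0$, respectively, as both pilot and estimator, and apply Lemma 1. It remains to obtain the rate $J\sqrt{\log K}/N$.

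Condition on the split and the training set. The candidates are then fixed matrices $a_1,\dots,a_K$, with direction set $\mathcal U=-\mathcal U$. Put $\Delta(\psi)=\min_k\|a_k-\psi\|^2$. Fix an integer $G\ge1$ and set
$$M=N/G,\qquad t_j=j\lfloor M\rfloor,\qquad\epsilon=140J\sqrt{2\log K+2}\,/M.$$

**Step 1: a pilot for each prior.** Work in the Bayesian setting of Section S3. The index of the candidate nearest to $\psi$ is a hint at time $0$, with entropy at most $\log K$. Lemma 3 gives
$$e_{t_1}\le\mathbb E\Delta(\psi)+\epsilon.\tag{8}$$

For $1\le j\le G$, let $\mu_j=\mathbb E[\psi\mid X^{t_j}]$ and
$$\zeta_j=\max_{U\in\mathcal U}\langle\psi-\mu_j,U\rangle\ge0,$$
with maximizer $U_j$. We claim that
$$\tfrac34\,\mathbb E\zeta_j^2\le e_{t_j}-e_{t_{j+1}}+\epsilon.\tag{9}$$
This is an energy increment step, as in proofs of regularity lemmas (Tao, 2006).

The claim is trivial if $\mathbb E\zeta_j^2=0$. Otherwise put $\eta=\frac12(\mathbb E\zeta_j^2)^{1/2}$ and $q=\lfloor\zeta_j/\eta\rfloor$. The nonnegative integer $q$ has mean at most $2$. Comparison with the geometric law shows that its entropy is at most $\log(27/4)<2$. Thus $W=(U_j,q)$ is a hint at time $t_j$, with entropy at most $2\log K+2$. Moreover,
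$$\|\psi-\mu_j-\eta qU_j\|^2\le\|\psi-\mu_j\|^2-\zeta_j^2+(\zeta_j-\eta q)^2.$$
The last term is at most $\eta^2$, so $e_{t_j}(W)\le e_{t_j}-\frac34\mathbb E\zeta_j^2$. Lemma 3 now gives (9).

Average (9) over $j$ and use (8). For some $j\le G$,
$$\mathbb E\zeta_j^2\le\frac2G\,\mathbb E\Delta(\psi)+3\epsilon.\tag{10}$$
The pilot $\mu_j$ uses only $t_j\le N$ observations.

**Step 2: one pilot for all laws on a finite set.** Fix a finite set $\mathcal X\subset\mathbb R^J$. The maps $T:\mathcal X^N\to\{A:0\preceq A\preceq I\}$ form a compact convex set. For $P\in\mathcal Q$ supported on $\mathcal X$, define
$$F(T,P)=\mathbb E_P\max_{U\in\mathcal U}\langle T-\Psi(P),U\rangle^2-\frac2G\Delta(\Psi(P)).$$
This is convex in $T$, and Lipschitz in $T$ uniformly in $P$. For any finite collection of laws, (10) and the minimax theorem give a $T$ with $F(T,P)\le3\epsilon$ throughout the collection. By compactness, a single $T$ works for all $P$.

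To make the choice measurable in the candidates, fix a dense sequence of maps and take the first with $\sup_PF(T,P)\le4\epsilon$. This supremum is Borel in $(a_1,\dots,a_K)$, since it may be taken over a countable dense set of laws.

**Step 3: arbitrary laws.** Let $\beta\in(0,1]$. Set $\bar X=0$ if $|X|>1/\beta$. Otherwise, round $X$ to a point $\bar X$ of a fixed finite net, with $|\bar X-X|\le\beta$. For $P_0\in\mathcal M_2$, the law of $\bar X/2$ belongs to $\mathcal Q$. By (2), the matrix $\bar\psi=\mathbb E\bar X\bar X^\top$ satisfies
$$\|\bar\psi-\psi_0\|\le\beta^2J^2+2\beta\sqrt J+\beta^2.$$
Choose $\beta$, depending only on $J$ and $N$, so that this is at most $1/(N\sqrt J)$.

Apply Step 2 to the observations $\bar X_i/2$ and the candidates $a_k/4$, and multiply the resulting pilot by $4$. This gives
$$\mathbb E\max_{U\in\mathcal U}\langle T-\bar\psi,U\rangle^2\le\frac2G\Delta(\bar\psi)+64\epsilon.$$
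Using $(x+y)^2\le2x^2+2y^2$ on each side, we obtain
$$\mathbb E\max_{U\in\mathcal U}\langle T-\psi_0,U\rangle^2\le\frac8G\Delta(\psi_0)+CG\,\frac{J\sqrt{\log K}}N.$$

**Step 4: the selector.** Use this pilot on each split. Note that $\mathbb E_B\min_k\|\hat\psi_{k,B}-\psi_0\|^2\le D^*$. Lemma 1, applied with $\delta/2$, gives
$$\mathbb E D(\hat k)\le\Big(1+\frac\delta2+\frac{128}{\delta G}\Big)\mathbb E D^*+\frac{CG}\delta\,\frac{J\sqrt{\log K}}N.$$
Taking $G=\lceil256/\delta^2\rceil$ proves the first assertion.

**Step 5: the unrestricted estimator.** Project each candidate onto $\{A:0\preceq A\preceq I\}$. This does not increase its distance to $\psi_0$. Take $G=1$, and repeat Step 2 using (8) and
$$F(T,P)=\mathbb E_P\|T-\Psi(P)\|^2-\Delta(\Psi(P)).$$
The rounding and rescaling of Step 3 give $\mathbb E\|T-\bar\psi\|^2\le\Delta(\bar\psi)+64\epsilon$. All matrices involved have norm at most $4\sqrt J$. Replacing $\bar\psi$ by $\psi_0$ therefore changes each side by at most $16/N$. Set $\hat\psi=\mathbb E_BT_B$ and apply Jensen's inequality. ∎

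### S5. Proofs of Proposition 1 and Corollary 1

**Upper bounds.** Under either assumption,
$$\mathbb E\|S_B-\psi_0\|^2\le\mathbb E|X|^4/N\le J^2/N.$$
Under Assumption 2, define the positive operator $\Gamma A=\mathbb E[(X^\top AX)XX^\top]$ on symmetric matrices. By (2),
$$\operatorname{tr}\Gamma^2=\mathbb E\langle X,X'\rangle^4\le J^2.\tag{11}$$
Condition on the split and the training set. Let $\Pi$ be the orthogonal projection onto the span of $\mathcal U_B$, whose dimension is at most $K$. Then
$$\mathbb E\zeta_B^2\le\mathbb E\|\Pi(S_B-\psi_0)\|^2\le\operatorname{tr}(\Pi\Gamma)/N\le J\sqrt K/N.$$
Lemma 1 gives both remainders.

**Lower bound.** Theorem 1 covers $K<33$. Otherwise put
$$b=\min\{J,\lfloor\sqrt{(K-1)/8}\rfloor\}\ge2,\qquad m=\lfloor J/b\rfloor.$$
There is a vector $g$ of $b$ four-wise independent uniform signs that takes at most $8b^2$ values (Alon et al., 1986). Independently, draw $\xi$ uniformly from $\{\pm1\}^m$ and $\chi$ from the Bernoulli law with mean $1/n$. Set
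$$X=(n/9)^{1/4}\chi\,g\otimes\xi,$$
and pad vectors and matrices with zeros as needed. Assumption 2 holds because
$$\mathbb E\Big(\sum_l\xi_l\langle g,u_l\rangle\Big)^4\le3\,\mathbb E\Big(\sum_l\langle g,u_l\rangle^2\Big)^2\le9\Big(\sum_l|u_l|^2\Big)^2.$$

With $\eta=1/(3\sqrt n)$, we have $\psi_0=\eta I_{bm}$. For $v$ in the support of $g$, put $A_v=(vv^\top-I_b)\otimes I_m$. This matrix is traceless, and $\|A_v\|^2=mb(b-1)$. Let the library consist of $a_0=\psi_0+\sqrt{\ell/J}\,I$ and all the matrices $a_0+\eta A_v$, with repetitions as needed.

For constant candidates, $V$-fold cross-validation chooses one nearest to $S=n^{-1}\sum_iX_iX_i^\top$. With probability at least $1/e$, exactly one observation is nonzero. For its values of $g$ and $\xi$,
$$S=\eta\,gg^\top\otimes\xi\xi^\top,\qquad\langle S-a_0,A_g\rangle=\eta\|A_g\|^2.$$
So $a_0+\eta A_g$ is strictly closer to $S$ than $a_0$ is. Every candidate other than $a_0$ has risk difference
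$$\ell+\eta^2mb(b-1)\ge\ell+\frac{J(b-1)}{18n}.$$
This proves the proposition. ∎

**Corollary 1.** Sufficiency follows from Proposition 1 and Theorem 2, on letting $\delta\to0$ slowly enough. Necessity follows from the lower bounds in Theorem 1 and Proposition 1, with $\ell=\ell_n$. ∎

### S6. Proof of Proposition 2

Condition on the split and the training set. Put $d=\lceil\log K\rceil$ and, for now, let $\tau>0$ be arbitrary. Maxima below run over at most $K^2$ fixed symmetric matrices $U$ with $\|U\|\le1$.

**The clipped part.** Let $\Pi$ project onto the leading $d$ eigenvectors of $\Gamma$, or onto the whole space if its dimension is smaller. By (11), $\operatorname{tr}(\Pi\Gamma)\le J\sqrt d$, and the remaining eigenvalues are at most $J/\sqrt d$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\max_U|(P_N-P_0)f_{\Pi U}|^2\le16\operatorname{tr}(\Pi\Gamma)/N.\tag{12}$$
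Each difference $f_U-f_{\Pi U}$ is bounded by $2\tau$ and has second moment at most $J/\sqrt d$. Apply Bernstein's inequality and a union bound to these differences, and integrate the tail. Together with (12), this yields
$$\mathbb E\max_U|(P_N-P_0)f_U|^2\le C\Big(\frac{J\sqrt d}N+\frac{\tau^2d^2}{N^2}\Big).\tag{13}$$

**The excess.** Let $h_U(x)=x^\top Ux-f_U(x)$. Let $U'$ retain the eigenvalues of $U$ whose absolute values exceed $\tau/J$. These absolute values sum to at most $J/\tau$.

Assumption 1 gives $|X|^2\le J$, so $|X^\top(U-U')X|\le\tau$ and $|h_U(X)|\le|X^\top U'X|$. Assumption 2 and Minkowski's inequality then give
$$P_0h_U^2=\mathbb E(|X^\top UX|-\tau)_+^2\le J^2/\tau^2.\tag{14}$$
Apply (14) at level $\tau/2$, and use $(x-\tau)_+\le(x-\tau/2)_+^2/(2\tau)$. This gives
$$P_0|h_U|\le2J^2/\tau^3.\tag{15}$$

**Cross-validation.** Use the $2K$ directions of Lemma 1. By (14),
$$\mathbb E\max_U|(P_N-P_0)h_U|^2\le2KJ^2/(N\tau^2).$$
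Combine this with (13), taking $\tau^2=J\sqrt{KN}/d$, to obtain
$$\mathbb E\zeta_B^2\le C\,\frac{J\sqrt d}N\Big(1+\sqrt{Kd/N}\Big).$$
Lemma 1 gives the first claim. The alternative bound of order $J^2/N$ is in Proposition 1.

**The clipped selector.** The projection of $\psi_0$ onto the span of $\mathcal U_B$ is feasible for the linear program. Hence
$$\zeta_B\le2\max_U|P_Nf_U-\langle\psi_0,U\rangle|.$$
With $\tau^2=J\sqrt{N/d}$, inequalities (13) and (15) give
$$\mathbb E\zeta_B^2\le C\,\frac{J\sqrt d}N\Big(1+\frac d{\sqrt N}\Big).$$
Finally, suppose that $\sqrt{\log K}>J$. Then $N\ge(\log K)^2$ gives $\tau\ge J$, so no clipping occurs. In that case $\zeta_B\le2\|S_B-\psi_0\|$ and $\mathbb E\zeta_B^2\le4J^2/N$. Lemma 1 completes the proof. ∎

### S7. Proof of Proposition 3

Put $n'=n-N$ and $v=J/(16n')$. Label the diagonal estimator $0$ and the tridiagonal estimator $1$. With bars denoting training averages, $D(0)=a^2v$ and
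$$D(1)=\frac J{16}\,\mathbb E_B(\bar g-\mathbb Eg)^2+\frac18\,\mathbb E_B\sum_{l<J/2}\big(\overline{g\xi_l\xi_{l+1}}\big)^2.$$
The products $g\xi_l\xi_{l+1}$ are independent uniform signs. For each split, the second term divided by $v$ therefore has mean $1-2/J$ and variance $O(1/J)$. Averaging over splits does not increase this variance. Hence $D(1)\ge(1-o_P(1))v$, and also $\mathbb E D(1)\le2v$.

Suppose that $D(\hat k)/D^*\to1$ in probability under $a=1/2$. Since $D(0)=v/4$, this forces $\mathbb P(\hat k=1)\to0$.

The likelihood ratio of the sample under $a=4$ to that under $a=1/2$ has second moment at most $(1+C/n')^n=O(1)$. By the Cauchy–Schwarz inequality, $\mathbb P(\hat k=1)\to0$ under $a=4$ as well. There $D(0)=16v$, while Markov's inequality gives $\mathbb P(D(1)\le4v)\ge1/2$. Thus $D(\hat k)/D^*\ge4$ with probability at least $1/2-o(1)$. ∎
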